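\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NR}{\mathcal{NR}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}

\title{Learning Agents in Sponsored Search with Power-Law Scores:\\ Convergence and Point Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference from no-regret bidding generally yields an interval of values. We give conditions on the generalized second price auction under which this interval shrinks to a point, whatever no-regret algorithms the bidders run. Suppose that ads are ranked by bid times click rate, that click rates are independent and follow power laws with a common exponent $r>1$ in the range that can clear the reserve, and that no ad can clear the reserve in more than a third of the auctions. We prove that the game then has exactly one coarse correlated equilibrium, for any number of advertisers and any position effects. If all advertisers have regret at most $\epsilon$, their bids are on average within $O(\sqrt\epsilon)$ of the Nash equilibrium, and each value is within $O(\sqrt\epsilon)$ of $r/(r-1)$ times the advertiser's average price per click. We also treat large markets with i.i.d.\ regularly varying click rates of exponent $r>1$, a fixed number of slots, no reserve, bounded bids and values in a fixed positive range. There, in the limit, no-regret learners shade their values by one explicit factor, welfare is optimal, and revenue equals that of the VCG auction. Without a condition on the click rates, identification can fail even when all advertisers are small.
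\end{abstract}

\section{Introduction}

Structural work on auctions turns bids into values by assuming that the bids form an equilibrium. In sponsored search this is a doubtful assumption, since bids are set by software that never stops adjusting them. Nekipelov, Syrgkanis and Tardos \cite{NST} proposed to assume only that each advertiser does about as well as its best fixed bid in hindsight. They computed the values consistent with this no-regret condition in the generalized second price auction (GSP). One of their aims was to measure how much welfare GSP really loses when bidders learn.

The weaker assumption gives a weaker conclusion. An advertiser whose bids move together with those of its rivals can strictly beat every fixed bid, and then a whole interval of values explains its behavior. More data need not shorten the interval. About 30\% of the listings studied in \cite{NST} admit a value with zero or negative regret. To obtain a single number, that paper selects the value with the smallest multiplicative regret, but gives no guarantee that this is the true one. Even known values would leave the effect of a new reserve price uncertain, because learners can end up at any coarse correlated equilibrium of the new game.

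One response is to assume more about the learning algorithms, which the analyst does not see. We instead place conditions on the distribution of quality scores, which the platform records. We show that when scores have power-law tails and no ad is eligible too often, the no-regret condition alone determines both the outcome and the values.

\paragraph{Our contribution}
We study GSP with ranking by bid times click rate and a single reserve. In a \emph{power-law market}, scores are independent, and the scores that can clear the reserve follow power laws with a common exponent $r>1$. Advertisers may differ in their values and in the scale of their scores. Our main result is the following.

\begin{quote}\emph{In a power-law market where no advertiser can clear the reserve in more than a third of the auctions, GSP has exactly one coarse correlated equilibrium, and it is a pure Nash equilibrium} (Theorem \ref{thm:main}).
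\end{quote}

The statement is exact. It holds for any number of advertisers and slots and for all position effects, and it permits overbidding. Suppose that every advertiser in such a market has average regret at most $\epsilon$. We obtain the following, with constants that depend on the market.
\begin{itemize}
\item \emph{Values.} All rationalizable values are within $O(\sqrt\epsilon)$ of the truth, and this rate is optimal. For small $\epsilon$, the point prediction of \cite{NST} equals $r/(r-1)$ times the average price per click and attains the rate (Theorem \ref{thm:values}).
\item \emph{Welfare.} Up to $O(\sqrt\epsilon)$, welfare is at least a $1-1/(3r)$ fraction of that of VCG with a reserve at most $r/(r-1)$ times as high. The guarantee tends to one as the advertisers become small (Theorem \ref{thm:welfare}).
\item \emph{Changing values.} If values are redrawn independently in each period, the analyst recovers the individual draws in mean square (Theorem \ref{thm:redrawn}).
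\end{itemize}

Three further results relax the hypotheses. Without the bound of one third, a power-law market still has a unique correlated equilibrium (Theorem \ref{thm:nash}). For an advertiser facing arbitrary rivals in changing power-law markets, we bound the error of the same estimator by its multiplicative regret and an observable ratio (Theorem \ref{thm:open}). Finally, large markets do not need an exact power law. With i.i.d.\ regularly varying scores, finitely many slots, no reserve, bounded bids and values in a fixed positive range, no-regret learners asymptotically bid one common fraction of their values, and the price of anarchy tends to one (Theorem \ref{thm:large}).

The proof of the main result starts from a property of power laws: a bid affects how often an ad clears the reserve, but not how the ad ranks when it does. We deduce that best responses fall as rivals bid more, and we bound how fast they fall. An advertiser can therefore beat its equilibrium bid only by moving against some of its rivals. The bound shows that, in a weighted sum over advertisers, these gains are smaller than the losses from leaving the equilibrium.

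Some condition on the scores is needed (Proposition \ref{prop:example}). We do not know whether the bound of one third is needed. The main theorem does not cover correlated scores or a separate mainline reserve, and we have not tested its hypotheses on data.

\paragraph{Further Related Work}
With deterministic scores GSP has many equilibria \cite{EOS,Varian}, and with private values it may have no efficient one \cite{GS}. Athey and Nekipelov \cite{AN} introduced the model with random scores and gave sufficient conditions for a unique Nash equilibrium. Uniqueness of Nash equilibrium does not by itself determine what learners do. Random scores can also restore pure equilibria in first-price position auctions \cite{OS}, and Fr\'echet score perturbations have been proposed for exploration in GSP \cite{SGSP}. Caragiannis et al.\ \cite{CKK} bound the price of anarchy of learning outcomes by $2.927$, for arbitrary score distributions and no overbidding. Hoy et al.\ \cite{HNS} derive welfare guarantees from data. Feldman et al.\ \cite{FILRS} prove efficiency of large uniform-price auctions with growing supply and uncertain demand.

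Convergence in auctions is known for particular dynamics, such as balanced bidding in GSP \cite{Cary} and mean-based learning in certain single-item and VCG auctions \cite{Feng,Deng}. Results for all no-regret algorithms exist for socially concave games \cite{EMN}. The closest result to ours is that of Ahunbay and Bichler \cite{AB}, who prove uniqueness of Bayesian coarse correlated equilibrium in single-item all-pay and some first-price auctions, among symmetric monotone strategies. We share with them, and with smoothness arguments \cite{Roughgarden}, the method of bounding a weighted sum of deviation gains at every profile. We know of no earlier result of this kind for GSP with several slots. The link between power-law tails and constant markups is familiar from equilibrium models of price competition \cite{BEJK,Gabaix}.

On the inference side, Nisan and Noti \cite{NN} replace the least-regret value by a weighted average, and Noti and Syrgkanis \cite{NS} fit specific update rules. Lomys and Magnolfi \cite{LM} obtain set estimates in games of incomplete information. Zhang et al.\ \cite{ZLCS} recover the utilities of arbitrary no-regret agents by paying them and sending them signals, whereas our analyst only observes. Hartline \cite{Hartline} surveys the area.

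\section{No-Regret Learning and Identification}\label{sec:general}

At a bid profile $b$, advertiser $i$ receives $X_i(b)$ expected clicks at expected cost $C_i(b)$. With value per click $w$ its utility is $U_i(b;w)=wX_i(b)-C_i(b)$. We omit $w$ when it is the true value $v_i$. The analyst sees a sequence $b^1,\dots,b^T$ and can evaluate $X_i$ and $C_i$ at counterfactual bids. Write $\bar X_i$ and $\bar C_i$ for the realized time averages. The gain from a fixed bid $b'$ is
\[
G_i(b';w)=\frac1T\sum_{t=1}^T\Big(U_i(b',b^t_{-i};w)-U_i(b^t;w)\Big),
\]
and the regret at value $w$ is $\max_{b'}G_i(b';w)$.

\begin{definition}[\cite{NST}]
The set $\NR_i(\epsilon)$ of \emph{rationalizable values} consists of all $w\ge0$ at which the regret of advertiser $i$ is at most $\epsilon$.
\end{definition}

Regret is convex in $w$, so $\NR_i(\epsilon)$ is an interval. Let $\pi_i(w)$ be the average utility of the best fixed bid. The \emph{multiplicative regret} is $1-(w\bar X_i-\bar C_i)/\pi_i(w)$, and the point prediction of \cite{NST} is the value that minimizes it.

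A distribution over bid profiles is a \emph{coarse correlated equilibrium} if no advertiser gains by switching to a fixed bid. It is a \emph{correlated equilibrium} if this remains so when the new bid may depend on the advertiser's original bid.

\section{Sponsored Search with Power-Law Scores}\label{sec:model}

There are $n\ge2$ advertisers and position effects $1=\alpha_1\ge\alpha_2\ge\dots\ge0$, with $\alpha_k=0$ beyond the last slot. We take $\alpha_2>0$, since otherwise the auction is truthful. Advertiser $i$ has value $v_i>0$ and bids in $[0,\bar b_i]$, where $\bar b_i\ge v_i$.

In each auction the advertisers receive independent scores $s_i\ge0$. Ad $i$ is \emph{eligible} if its rank-score $s_ib_i$ is at least the reserve $R$. Eligible ads fill the slots in order of rank-score, with ties broken at random. In slot $k$, ad $i$ receives $\alpha_ks_i$ expected clicks. Its price per click is the next eligible rank-score, or $R$ if there is none, divided by $s_i$. As in \cite{AN,NST}, a period is a batch of auctions with fixed bids, so $X_i$ and $C_i$ are expectations over the scores.

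\begin{assumption}[Power-law market]\label{as:power}
The reserve is positive, and there are $r>1$ and $a_1,\dots,a_n>0$ such that $\Pr[s_i\ge x]=(a_i/x)^r$ for all $x\ge R/\bar b_i$.
\end{assumption}

\begin{assumption}\label{as:third}
For every $i$, $\Pr[s_i\bar b_i\ge R]\le1/3$.
\end{assumption}

\paragraph{Remark}
Scores too small to clear the reserve are unrestricted. In particular, an ad may be irrelevant to most queries. Assumption \ref{as:third} does not limit the expected number of eligible ads. Actual click rates are bounded, but truncating the scores far in the tail changes utilities, and hence regrets, by an arbitrarily small amount.

\medskip
Throughout we write
\[
\sigma=1/r,\qquad \beta=1-\sigma,\qquad p_i=(a_ib_i/R)^r .
\]
Thus $p_i$ is the probability that ad $i$ is eligible. For a vector $p$ of probabilities, of any length, let $|p|$ be the sum of its entries. For $z\in[0,1]$ let $N(z)$ be a sum of independent Bernoulli variables with means $p_jz$. Define
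\begin{equation}\label{eq:AB}
J_k=\int_0^1z^{-\sigma}\Pr[N(z)=k-1]\,dz,\qquad
A(p)=\sum_k\alpha_kJ_k,\qquad
B(p)=\sum_k\alpha_k\Big(1-\frac\sigma k\Big)J_k,
\end{equation}
and let $\kappa(p)=B(p)/A(p)\in[\beta,1)$. Both $A$ and $B$ are affine in each coordinate.

\begin{lemma}\label{lem:curves}
Under Assumption \ref{as:power},
\[
X_i(b)=a_i\,p_i^{\beta}A(p_{-i}),\qquad C_i(b)=R\,p_iB(p_{-i})=\kappa(p_{-i})\,b_iX_i(b).
\]
\end{lemma}

\begin{proof}
The rank-score of ad $j$ exceeds $Rz^{-\sigma}$ with probability $p_jz$. So an eligible ad has rank-score $Rz^{-\sigma}$ with $z$ uniform on $[0,1]$, whatever its bid. Given its own $z$, ad $i$ has score $Rz^{-\sigma}/b_i$ and occupies slot $N(z)+1$. Hence $X_i=(Rp_i/b_i)A(p_{-i})$, and $Rp_i/b_i=a_ip_i^\beta$.

The cost in slot $k$ is $\alpha_k$ times the next rank-score. Condition on the set of eligible ads. Their order is independent of the order statistics of their $z$'s. Let $y$ be the $(k+1)$-st smallest $z$, with $y=1$ if there are only $k$. Given $y$, the $k$-th smallest is $y$ times the maximum of $k$ uniform variables, so its $(-\sigma)$-th power has mean $y^{-\sigma}/(1-\sigma/k)$. This gives the factor $1-\sigma/k$ in $B$.
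\end{proof}

Clicks are thus proportional to $b_i^{r-1}$ and cost to $b_i^r$, so the analyst can read $r$ from the cost curve. The unique best response is
\begin{equation}\label{eq:br}
b_i=\beta v_i/\kappa(p_{-i})\in(\beta v_i,v_i].
\end{equation}
Against a random $p_{-i}$ the same formula holds with $\E B/\E A$, a weighted average of values of $\kappa$, in place of $\kappa$.

\section{Properties of Best Responses}\label{sec:br}

We now study how $\kappa$ depends on one rival. Let $M=N(1)+1$. We may couple the variables so that, given $M=m$, the count $N(z)$ is binomial with parameters $m-1$ and $z$. A beta integral then gives
\begin{equation}\label{eq:J}
J_k=g_k\,\E\big[h_M\mathbf 1\{M\ge k\}\big],\qquad
g_k=\frac{\Gamma(k-\sigma)}{\Gamma(k)},\qquad h_m=\frac{\Gamma(m)}{\Gamma(m+1-\sigma)} .
\end{equation}
Note that $g_{k+1}=(1-\sigma/k)g_k$ and $h_{m+1}=h_m\,m/(m+\beta)$. Fix a coordinate $j$, and let $N'(z)$ be the count without $j$. Differentiating \eqref{eq:AB} gives
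\begin{equation}\label{eq:H}
\partial_jJ_k=H_{k-1}-H_k,\qquad H_k=\int_0^1z^{1-\sigma}\Pr[N'(z)=k-1]\,dz,\qquad H_0=0.
\end{equation}

\begin{lemma}\label{lem:basic}
For every vector $p$ of probabilities:
\begin{itemize}
\item[(i)] $J_{k+1}\le(1-\sigma/k)J_k$ and $A(p)\ge1/(2+2|p|)$;
\item[(ii)] $A$ is nonincreasing in $p_j$, and $(1-p_j/2)A(p_{-j})\le A(p)\le A(p_{-j})$;
\item[(iii)] $\partial_j\kappa$ is nonnegative and nondecreasing in $p_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first claim follows from \eqref{eq:J}. The second follows from $A\ge J_1\ge\int_0^1(1-|p|z)_+\,dz$.

(ii) By \eqref{eq:H}, $\partial_jA=-\sum_k(\alpha_k-\alpha_{k+1})H_k\le0$. By \eqref{eq:J}, $A=\E A_M$ with $A_m=h_m\sum_{k\le m}\alpha_kg_k$. The lower bound follows from $A_{m+1}\ge A_m/2$.

(iii) Similarly $B=\E[A_M\kappa_M]$, where $\kappa_m$ is the average of $1-\sigma/k$ over $k\le m$ with weights $\alpha_kg_k$. This average is nondecreasing in $m$. Let superscripts $0$ and $1$ denote values at $p_j=0$ and $p_j=1$, and let $f$ be the probability mass function of $N'(1)$. Then $\partial_j\kappa=(B^1A^0-B^0A^1)/A^2$, and the numerator equals
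\[
\sum_{m>l\ge1}A_mA_l(\kappa_m-\kappa_l)\big(f(m-2)f(l-1)-f(m-1)f(l-2)\big).
\]
A sum of independent Bernoulli variables has a log-concave mass function, so every term is nonnegative. The numerator does not depend on $p_j$, and the denominator is nonincreasing in it.
\end{proof}

Bids are therefore strategic substitutes. The next lemma bounds the strength of the interaction, uniformly over position effects.

\begin{lemma}\label{lem:slope}
For every vector $p$ of probabilities and every $j$, with $L=|p|-p_j$,
\[
0\le\partial_j\log\kappa(p)\le\frac{2\sigma}{3L+2}.
\]
\end{lemma}

\begin{proof}
In the first three steps we take $p_j=1$. Let $\nu_k=\alpha_kJ_k/A$ be the share of clicks that come from slot $k$, and let $\theta=\sum_k\nu_k/k$. Then $\kappa=1-\sigma\theta$. Put $\Omega=J_2/H_1$.

\emph{Step 1: a bound on the derivative of $\theta$.} Since $M=N'(1)+2$, a beta integral gives
\[
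H_k=kg_{k+1}\E\Big[\frac{h_M}{M-1}\mathbf 1\{M\ge k+1\}\Big].
\]
By \eqref{eq:J}, when $J_{k+1}>0$ the ratio $H_k/(kJ_{k+1})$ is the $h_M$-weighted mean of $1/(M-1)$ on the event $M\ge k+1$. This mean is largest for $k=1$, so $H_k\le kJ_{k+1}/\Omega$ for all $k$. By \eqref{eq:H} and summation by parts,
\begin{align*}
-A\,\partial_j\theta
&=\sum_kH_k\Big(\frac{\alpha_{k+1}}{k(k+1)}+(\alpha_k-\alpha_{k+1})\Big(\frac1k-\theta\Big)\Big)\\
&\le\frac1\Omega\sum_kJ_{k+1}\Big(\frac{\alpha_{k+1}}{k+1}+(\alpha_k-\alpha_{k+1})(1-\theta)\Big),
\end{align*}
where we used $1/k-\theta\le(1-\theta)/k$. Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:nu}
0\le\frac1A\sum_kJ_{k+1}(\alpha_k-\alpha_{k+1})\le\sum_k\Big(\Big(1-\frac\sigma k\Big)\nu_k-\nu_{k+1}\Big)=\nu_1-\sigma\theta .
\end{equation}
Hence $-\partial_j\theta\le Q/\Omega$, where $Q=\theta-\nu_1+(1-\theta)(\nu_1-\sigma\theta)$.

\emph{Step 2: $Q\le\frac5{12}\kappa$.} Put $x=(1-\theta)/(\beta\theta)$ and $y=(\theta-\nu_1)/(\beta\theta)$. Then $Q=\beta\theta^2(y+\beta x)$, $\kappa=\beta\theta(1+x)$ and $\theta=1/(1+\beta x)$, so
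\[
\frac Q\kappa=\frac{y+\beta x}{(1+x)(1+\beta x)} .
\]
By \eqref{eq:nu}, $y\le1$. This settles the case $x\ge7/5$. For the other case, note that
\[
1-\theta=\sum_{k\ge2}\frac{k-1}k\nu_k\ge2(\theta-\nu_1)-\frac{\nu_2}2\ge2(\theta-\nu_1)-\frac{\beta\nu_1}2 .
\]
Dividing by $\beta\theta$ gives $x\ge2y-(1-\beta y)/2$, that is, $y\le(2x+1)/(4+\beta)$. So it suffices to show that
\[
\frac{2x+1}{4+\beta}+\beta x-\frac5{12}(1+x)(1+\beta x)\le0\qquad\text{for }0\le x\le\tfrac75,\ 0\le\beta\le1 .
\]
The left side is convex in $\beta$. At $\beta=0$ it equals $(x-2)/12<0$. At $\beta=1$ it equals $-(25x^2-34x+13)/60$, which is negative because $34^2<4\cdot25\cdot13$.

\emph{Step 3: $\Omega-\frac5{12}\sigma\ge\frac58(L+\frac23)$.} Let $\Pi(z)=\prod_{i\ne j}(1-p_iz)$ and $I_l=\int_0^1z^{l-\sigma}\Pi(z)\,dz$, and put $u_l=(I_l-I_{l+1})/I_{l+1}>0$. We have $H_1=I_1$. Since $M\ge2$, we also have $J_2=\beta J_1=\beta(I_0-I_1)$. Thus $\Omega=\beta u_0$.

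The derivative of $z^{l+\beta}(1-z)\Pi(z)$ integrates to zero, and $-\Pi'\ge L\Pi$. Therefore $(l+\beta)(I_l-I_{l+1})\ge I_{l+1}+L(I_{l+1}-I_{l+2})$, or
\[
(l+\beta)u_l\ge1+L\,\frac{u_{l+1}}{1+u_{l+1}} .
\]
Starting from $u_2\ge1/(2+\beta)$ and applying this for $l=1$ and $l=0$, we get
\[
\Omega\ge1+\frac{L(3+\beta+L)}{S+L},\qquad S=(2+\beta)(3+\beta).
\]
Substitute this into the claim and multiply by $24(S+L)$. The claim then follows from
\[
9L^2-(2+5\beta)(7+3\beta)L+2(2+5\beta)S\ge0 .
\]
The discriminant of this quadratic has the sign of $(2+5\beta)(7+3\beta)^2-72S$. It is negative, because $2+5\beta\le\frac73(2+\beta)$ and $(7+3\beta)^2\le25(3+\beta)$.

\emph{Step 4: general $p_j$.} Regard $\kappa$ as a function of $p_j$ alone. Steps 1 and 2 give $\kappa'(1)\le5\sigma\kappa(1)/(12\Omega)$. By Lemma \ref{lem:basic}(iii), $0\le\kappa'(p_j)\le\kappa'(1)$, and hence $\kappa(p_j)\ge\kappa(1)-\kappa'(1)$. With Step 3,
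\[
\frac{\kappa'(p_j)}{\kappa(p_j)}\le\frac{5\sigma/12}{\Omega-5\sigma/12}\le\frac{2\sigma}{3L+2}. \qedhere
\]
\end{proof}

A first consequence follows by the standard contraction argument for dominance solvability \cite{Moulin}.

\begin{theorem}\label{thm:nash}
Under Assumption \ref{as:power} the game has a unique correlated equilibrium. It is a pure Nash equilibrium $b^*$ with $\beta v_i<b_i^*<v_i$, and iterated best responses converge to it.
\end{theorem}

\begin{proof}
On the box $\prod_i[\beta v_i,v_i]$ all $p_j$ are positive, so $\kappa(p_{-i})>\beta$ because $\alpha_2>0$. By compactness, \eqref{eq:br} maps this box into $\prod_i[\beta v_i,cv_i]$ for some $c<1$. On the smaller box $p_j\le\lambda:=\max\{2/3,c^r\}<1$. Let $L_j=|p_{-i}|-p_j$. Then $3L_j+2\ge(2/\lambda)|p_{-i}|$, and Lemma \ref{lem:slope} gives
\[
\sum_{j\ne i}\Big|\frac{\partial\log\kappa(p_{-i})}{\partial\log b_j}\Big|\le\sum_{j\ne i}\frac{2p_j}{3L_j+2}\le\lambda .
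\]
So the best-response map is a contraction of the smaller box in the sup norm of log bids. Let $b^*$ be its fixed point.

In a correlated equilibrium, almost every bid is a best response to a distribution over rival profiles in the support. It therefore lies between the smallest and largest best responses to those profiles. Applying this twice places the support in the smaller box. If $D$ is the largest distance from $b^*$ in the support, applying it again gives $D\le\lambda D$. Hence $D=0$.
\end{proof}

\section{Uniqueness of the Learning Outcome}\label{sec:main}

The contraction argument does not apply to coarse correlated equilibria, in which good periods can pay for dominated bids in others. We need an inequality that holds at every profile. Let $p^*$ correspond to $b^*$, and write
\[
\kappa_i^*=\kappa(p^*_{-i}),\qquad \rho_i=\frac{b_i^*}{v_i}=\frac\beta{\kappa_i^*},\qquad
\chi(p)=\sum_i\frac{(p_i-p_i^*)^2}{p_i+p_i^*}.
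\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:power} and \ref{as:third}, every bid profile $b$ satisfies
\begin{equation}\label{eq:main}
\sum_i\rho_i\big(U_i(b_i^*,b_{-i})-U_i(b)\big)\ \ge\ \frac{\sigma\beta R}{60(1+|p|)}\,\chi(p).
\end{equation}
Consequently the point mass at $b^*$ is the only coarse correlated equilibrium.
\end{theorem}

We first split each gain into two terms. Let $\psi(x)=x-1-(x^\beta-1)/\beta$. By \eqref{eq:br}, $v_ia_i(p_i^*)^\beta=R\kappa_i^*p_i^*/\beta$. Substituting this into Lemma \ref{lem:curves} gives
\begin{equation}\label{eq:split}
\rho_i\big(U_i(b_i^*,b_{-i})-U_i(b)\big)
=\beta R\,A(p_{-i})\left[p_i^*\,\psi\Big(\frac{p_i}{p_i^*}\Big)+(p_i-p_i^*)\Big(\frac{\kappa(p_{-i})}{\kappa_i^*}-1\Big)\right].
\end{equation}
The first term is the loss from leaving $b_i^*$. The second is negative when the advertiser has moved in the same direction as its best response. We bound them in turn.

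\begin{lemma}\label{lem:psi}
For $x\ge0$, $\ \psi(x)\ge\dfrac{5\sigma}6\cdot\dfrac{(x-1)^2}{x+1}$.
\end{lemma}

\begin{proof}
We have $\psi(1)=\psi'(1)=0$ and $\psi''(x)=\sigma x^{-1-\sigma}$. Thus $\psi''\ge\sigma/x$ for $x\le1$ and $\psi''\ge\sigma/x^2$ for $x\ge1$. So $\psi/\sigma$ is at least $x\log x-x+1$ in the first range and at least $x-1-\log x$ in the second. With $u=|x-1|/(x+1)$, both expressions equal $(x+1)\big(u-(1-u)\operatorname{artanh}u\big)$. The power series gives $\operatorname{artanh}u\le u+u^3/(3(1-u^2))$, and hence
\[
u-(1-u)\operatorname{artanh}u\ge u^2-\frac{u^3}{3(1+u)}\ge\frac56u^2 .
\]
The case $x=0$ follows by continuity.
\end{proof}

\begin{lemma}\label{lem:cross}
Under Assumptions \ref{as:power} and \ref{as:third}, for every $p\in[0,1/3]^n$,
\[
\sum_iA(p_{-i})\,(p_i-p_i^*)\Big(\frac{\kappa(p_{-i})}{\kappa_i^*}-1\Big)\ \ge\ -\frac{4\sigma}5\,\chi(p)\min_iA(p_{-i}).
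\]
\end{lemma}

\begin{proof}
Let $D_+=\sum_i(p_i-p_i^*)_+$ and $D_-=\sum_i(p_i^*-p_i)_+$. If either is zero, every term is nonnegative because $\kappa$ is nondecreasing. Suppose both are positive.

Put $\gamma=2\sigma/3$. For a nonzero $q\in[0,1/3]^n$ and $j\ne i$ we have $3(|q|-q_i-q_j)+2\ge3|q|$. So Lemma \ref{lem:slope} gives $0\le\partial_j\log\kappa(q_{-i})\le\gamma/|q|$. Let $\hat p$ be the coordinatewise maximum of $p$ and $p^*$, so that $|\hat p|=|p^*|+D_+=|p|+D_-$. Integrating along the segments from $p^*$ to $\hat p$ and from $p$ to $\hat p$, we obtain
\[
\frac{\kappa(\hat p_{-i})}{\kappa_i^*}\le\Big(\frac{|\hat p|}{|p^*|}\Big)^\gamma\le1+\frac{\gamma D_+}{|p^*|},\qquad
\frac{\kappa(\hat p_{-i})}{\kappa(p_{-i})}\le\Big(\frac{|\hat p|}{|p|}\Big)^\gamma\le1+\frac{\gamma D_-}{|p|}.
\]
Both $\kappa(p_{-i})$ and $\kappa_i^*$ are at most $\kappa(\hat p_{-i})$. Hence
\[
-\frac{\gamma D_-}{|p|}\le\frac{\kappa(p_{-i})}{\kappa_i^*}-1\le\frac{\gamma D_+}{|p^*|}.
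\]
Use the lower bound when $p_i>p_i^*$ and the upper bound when $p_i<p_i^*$. The sum in the lemma is then at least
\begin{equation}\label{eq:bilinear}
-\gamma\,D_+D_-\Big(\frac1{|p|}+\frac1{|p^*|}\Big)\max_iA(p_{-i}).
\end{equation}
Since $D_+-D_-=|p|-|p^*|$ and $D_++D_-\le|p|+|p^*|$,
\[
\frac{4D_+D_-}{(D_++D_-)^2}=1-\Big(\frac{|p|-|p^*|}{D_++D_-}\Big)^2\le\frac{4|p|\,|p^*|}{(|p|+|p^*|)^2}.
\]
Together with the Cauchy--Schwarz inequality, this gives
\[
D_+D_-\Big(\frac1{|p|}+\frac1{|p^*|}\Big)\le\frac{(D_++D_-)^2}{|p|+|p^*|}\le\chi(p).
\]
Finally, Lemma \ref{lem:basic}(ii) gives $\frac56A(p_{-i})\le A(p)\le A(p_{-j})$ for all $i$ and $j$. So the maximum in \eqref{eq:bilinear} is at most $6/5$ times the minimum, and $\frac65\gamma=\frac45\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Sum \eqref{eq:split} over $i$. By Lemmas \ref{lem:psi} and \ref{lem:cross}, the sum is at least
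\[
\Big(\frac56-\frac45\Big)\sigma\beta R\,\chi(p)\min_iA(p_{-i}).
\]
Lemma \ref{lem:basic}(i) now gives \eqref{eq:main}. In a coarse correlated equilibrium the left side of \eqref{eq:main} has nonpositive expectation. So $\chi(p)=0$ and $b=b^*$ almost surely.
\end{proof}

Assumption \ref{as:third} alone is not enough, however small the advertisers are.

\begin{proposition}\label{prop:example}
For every $q\in(0,1/3]$ and all large $n$, there is a market with i.i.d.\ scores in which each ad is eligible with probability at most $q$, and a single bid sequence that gives every advertiser strictly negative regret at every value in $[3,5]$.
\end{proposition}

\begin{proof}
Let each score be $1$ with probability $q$ and $0$ otherwise. Take $R=1$, bids in $[0,5]$, and $\lfloor0.9qn\rfloor$ identical slots. With probability $1/2$, everyone bids $2$. Otherwise each advertiser independently bids $2$ with probability $0.1$ and $1$ with probability $0.9$. These probabilities are rational, so some finite sequence has this empirical distribution.

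Condition on $s_i=1$. By the law of large numbers, the utility at value $w$ is
\[
\tfrac12\cdot0.9(w-2)+\tfrac12\big(0.1(w-2)+0.8(w-1)\big)+o(1)=0.9w-1.4+o(1).
\]
A fixed bid below $2$ wins with probability $o(1)$ in the first case, so it earns at most $(w-1)/2+o(1)$. A fixed bid of at least $2$ wins at a price below $2$ with probability $o(1)$, so it earns at most $w-2+o(1)$. On $[3,5]$ both bounds fall short of $0.9w-1.4$ by at least $0.1$.
\end{proof}

\section{Inference for Values and Welfare}\label{sec:inference}

In Theorems \ref{thm:values}--\ref{thm:redrawn}, the constants in $O(\cdot)$ depend on the market, including the values or their distributions. They do not depend on $T$ or on how the bids were chosen. Our estimator is a fixed markup over the average price per click:
\[
\hat v_i=\frac r{r-1}\cdot\frac{\bar C_i}{\bar X_i}.
\]

\subsection{Fixed Values}

\begin{theorem}\label{thm:values}
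Let Assumptions \ref{as:power} and \ref{as:third} hold, and let every advertiser have regret at most $\epsilon$ at its true value. For all sufficiently small $\epsilon>0$:
\begin{itemize}
\item[(i)] $\frac1T\sum_t\|b^t-b^*\|^2=O(\epsilon)$;
\item[(ii)] every $w\in\NR_i(\epsilon)$ satisfies $|w-v_i|=O(\sqrt\epsilon)$;
\item[(iii)] $|\hat v_i-v_i|=O(\sqrt\epsilon)$, and $\hat v_i$ is the unique minimizer of multiplicative regret.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Averaging \eqref{eq:main} over time gives $\frac1T\sum_t\|p^t-p^*\|^2=O(\epsilon)$. Now use $|x-1|\le|x^r-1|$ with $x=b_i^t/b_i^*$. It follows that any bounded function that is smooth near $b^*$ has a time average within $O(\sqrt\epsilon)$ of its value at $b^*$. We use this repeatedly below.

(ii) By \eqref{eq:main}, $\sum_j\rho_jG_j(b_j^*;v_j)\ge0$. Each gain is at most $\epsilon$, so $G_i(b_i^*;v_i)\ge-O(\epsilon)$. Let $w=\tau v_i$. The average clicks of the fixed bid $b_i^*$ differ from $\bar X_i$ by $O(\sqrt\epsilon)$, so
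\[
G_i(b_i^*;w)\ge-O(\epsilon)-O(\sqrt\epsilon)|\tau-1|.
\]
Since $b_i^*<\bar b_i$, the bid $\tau b_i^*$ is feasible for $\tau$ in a fixed neighborhood of $1$. Lemma \ref{lem:curves} and \eqref{eq:br} give $C_i(b^*)=\beta v_iX_i(b^*)$, and hence
\begin{equation}\label{eq:quad}
U_i(\tau b_i^*,b_{-i}^*;w)-U_i(b^*;w)=\sigma v_iX_i(b^*)\big(\tau^r-1-r(\tau-1)\big).
\end{equation}
Replacing $b^*_{-i}$ by $b^t_{-i}$ and averaging changes the left side by $O(\sqrt\epsilon)|\tau-1|$. So in that neighborhood, for some $c>0$,
\[
G_i(\tau b_i^*;w)\ge c(\tau-1)^2-O(\sqrt\epsilon)|\tau-1|-O(\epsilon).
\]
This exceeds $\epsilon$ at $\tau=1\pm c'\sqrt\epsilon$ for a large constant $c'$. The claim follows because $\NR_i(\epsilon)$ is an interval containing $v_i$.

(iii) The error bound follows from $C_i(b^*)=\beta v_iX_i(b^*)$. For $w$ in a fixed neighborhood of $v_i$ the best fixed bid is interior, so Lemma \ref{lem:curves} makes $\pi_i(w)$ proportional to $w^r$. Thus $(w\bar X_i-\bar C_i)/\pi_i(w)$ has a positive strict local maximum at $\hat v_i$. Since $\pi_i$ is convex, the superlevel sets of this ratio at positive levels are intervals. The local maximum is therefore the unique global one.
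\end{proof}

\paragraph{Remark}
The rate cannot be improved. By \eqref{eq:quad}, constant play of $b^*$ gives advertiser $i$ regret at most $\epsilon$ on an interval of values of length $\Theta(\sqrt\epsilon)$. The theorem also permits counterfactual prediction. For a new reserve or new position effects that satisfy the two assumptions, iterating \eqref{eq:br} computes the only coarse correlated equilibrium from the values.

\medskip
Let $\SW(b)=\sum_iv_iX_i(b)$ and $\Rev(b)=\sum_iC_i(b)$. Let $\OPT(R')$ be the expected welfare of the best assignment of the ads with $s_iv_i\ge R'$, which is the welfare of VCG with reserve $R'$.

\begin{theorem}\label{thm:welfare}
Under the hypotheses of Theorem \ref{thm:values}, average welfare and revenue are within $O(\sqrt\epsilon)$ of $\SW(b^*)$ and $\Rev(b^*)=\beta\,\SW(b^*)$. Moreover,
\[
\SW(b^*)\ge\Big(1-\frac\eta r\Big)\OPT(R'),\qquad
\eta=\frac{2\max_ip_i^*}{3|p^*|+1}\le\frac13,\qquad R'=\frac R{\min_i\rho_i}\le\frac{rR}{r-1}.
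\]
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{thm:values}(i) and $C_i(b^*)=\beta v_iX_i(b^*)$. Integrating Lemma \ref{lem:slope} in coordinate $i$ of the full vector $p^*$ gives
\[
0\le\log\frac{\kappa(p^*)}{\kappa_i^*}\le\frac{2\sigma p_i^*}{3(|p^*|-p_i^*)+2}\le\sigma\eta .
\]
Hence $\min_i\rho_i/\max_i\rho_i\ge1-\sigma\eta$. At $b^*$, GSP maximizes the sum of $\alpha_ks_i\rho_iv_i$ over assignments of eligible ads, and every ad with $s_iv_i\ge R'$ is eligible. So $\SW(b^*)\max_i\rho_i\ge\OPT(R')\min_i\rho_i$.
\end{proof}

\subsection{Redrawn Values}

Suppose now that $v_i^t$ is drawn from a fixed unknown distribution on $[\underline v,\bar b_i]$, where $\underline v>0$. The draws are independent across advertisers and independent of the past. Each advertiser chooses its bid from the past, its current value and its private randomness.

\begin{theorem}\label{thm:redrawn}
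Let Assumptions \ref{as:power} and \ref{as:third} hold. Suppose that each advertiser has expected average regret at most $\epsilon$ against each rule that bids a fixed fraction of its value. Then the analyst can compute $\hat\rho_i$ from the click and cost curves such that
\[
\frac1T\sum_t\E\big(b_i^t/\hat\rho_i-v_i^t\big)^2=O(\epsilon+1/T).
\]
\end{theorem}

\begin{proof}
Let $\rho_i$ and $p^*$ come from the market with fixed values $(\E(v_i^t)^r)^{1/r}$. Condition on everything before period $t$. Let $q_i=(a_ib_i^t/R)^r$, $q_i^*=(a_i\rho_iv_i^t/R)^r$ and $p_i=\E q_i$. Then $\E q_i^*=p_i^*$, and the pairs $(q_i,q_i^*)$ are independent across $i$. In particular $\E A(q_{-i})=A(p_{-i})$ and $\E B(q_{-i})=B(p_{-i})$.

Identity \eqref{eq:split} holds for every value $v_i^t$, with reference bid $\rho_iv_i^t$. Taking expectations, $\rho_i$ times the expected gain from that bid equals the right side of \eqref{eq:split} with $\E[q_i^*\psi(q_i/q_i^*)]$ as the first term. Let
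\[
\tilde\chi=\sum_i\E\frac{(q_i-q_i^*)^2}{q_i+q_i^*},
\]
which is at least $\chi(p)$ by Cauchy--Schwarz. Lemmas \ref{lem:psi} and \ref{lem:cross} now give \eqref{eq:main} for the expected gains, with $\tilde\chi$ in place of $\chi(p)$. As in Theorem \ref{thm:values}(i), the time averages of $\E(b_i^t-\rho_iv_i^t)^2$ and $\E\|p^t-p^*\|^2$ are $O(\epsilon)$.

Set $\hat\rho_i=\beta\sum_tA(q^t_{-i})/\sum_tB(q^t_{-i})\in(\beta,1]$, which is observable by Lemma \ref{lem:curves}. The summands are bounded above and away from zero. They differ from $A(p^t_{-i})$ and $B(p^t_{-i})$ by martingale differences. So $\E(\hat\rho_i-\rho_i)^2=O(\epsilon+1/T)$, and the theorem follows.
\end{proof}

\subsection{Arbitrary Rivals}

We return to a fixed value and drop all assumptions on the rivals' behavior. Let each batch be any finite mixture of power-law markets with exponent $r$. The rivals, scales, reserves and position effects may change within and across batches. By Lemma \ref{lem:curves}, a bid $b$ by advertiser $i$ in period $t$ receives $c_tb^{r-1}$ clicks at cost $\kappa_tc_tb^r$, for observable $c_t>0$ and $\kappa_t\in[\beta,1)$. Let $\kappa_-$ and $\kappa_+$ be the smallest and largest $\kappa_t$.

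\begin{theorem}\label{thm:open}
In this setting, suppose advertiser $i$ has multiplicative regret at most $\delta\in[0,1)$ at its true value. Then $\tau=\hat v_i/v_i$ satisfies
\[
\tau^{r-1}\big(r-(r-1)\tau\big)\ge(1-\delta)(\kappa_-/\kappa_+)^{r-1}.
\]
Hence $|\tau-1|=O\big(\sqrt{\delta+1-\kappa_-/\kappa_+}\big)$, with a constant depending only on $r$.
\end{theorem}

\begin{proof}
Let $\bar c$ be the average of $c_t$. The fixed bid $\beta v_i/\kappa_+$ earns at least $\sigma v_i\bar c(\beta v_i/\kappa_+)^{r-1}$. The realized utility equals $\sigma v_i\bar X_i(r-(r-1)\tau)$ and is at least $1-\delta$ times as much. H\"older's inequality gives $\bar X_i^r\le\bar c(\bar C_i/\kappa_-)^{r-1}$, that is, $\bar X_i\le\bar c(\beta\tau v_i/\kappa_-)^{r-1}$. Combining these proves the inequality. Its left side equals $1$ at $\tau=1$ and has derivative $r(r-1)\tau^{r-2}(1-\tau)$, which gives the second claim.
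\end{proof}

\paragraph{Remark}
Suppose that all auctions have the same $K$ slots. In the proof of Lemma \ref{lem:basic}, $\kappa_m$ is constant for $m\ge K$. The weight that $\kappa(p)$ puts on $m<K$ is at most $(2+2|p|)\Pr[M<K]/\beta$. So $1-\kappa_-/\kappa_+$ is exponentially small in the least expected number of eligible rivals. On pages that are almost always full, a learner's value is nearly identified whatever its rivals do.

\section{Large Markets}\label{sec:large}

We now remove the exact power law and the reserve. Fix $K$ slots, let values lie in $[\underline v,\bar b]$ with $\underline v>0$, and let bids lie in $[0,\bar b]$.

\begin{assumption}\label{as:rv}
There is no reserve. The $n$ scores are i.i.d., with a law that may depend on $n$. For some $r,r'>1$ and $c<\infty$, we have $n\Pr[s>x]\to x^{-r}$ for all $x>0$, and $n\Pr[s>x]\le cx^{-r'}$ for all $x\ge1$.
\end{assumption}

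\paragraph{Remark}
Rescaling all scores does not change the game. After rescaling, the assumption holds for every fixed distribution whose tail is regularly varying with index $-r$, by Potter's bound \cite[Theorem 1.5.6]{BGT}. It also allows bounded scores with a bound that grows with $n$. In these units the optimal welfare $\OPT=\OPT(0)$ is of order one.

\medskip
With $g_k$ as in \eqref{eq:J}, define
\[
\mathsf A=\sum_k\alpha_kg_k,\qquad\mathsf B=\sum_k\alpha_kg_{k+1},\qquad\rho=\beta\mathsf A/\mathsf B\le1 .
\]
For a profile of values and bids, let
\begin{align*}
Z(v,b)&=\sum_i\big(U_i(\rho v_i,b_{-i};v_i)-U_i(b;v_i)\big),\\
\Delta(v,b)&=\frac1n\sum_i\Big|\frac{b_i}\rho-v_i\Big|+\Big|\frac\SW\OPT-1\Big|+\Big|\frac\Rev\OPT-\beta\Big| .
\end{align*}
The time average of $Z$ is the advertisers' total regret against bidding the fraction $\rho$ of their values.

\begin{theorem}\label{thm:large}
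Under Assumption \ref{as:rv}, for every $\eta>0$ there are $\epsilon>0$ and $n_0$ such that, for all $n\ge n_0$ and all sequences $v^t\in[\underline v,\bar b]^n$ and $b^t\in[0,\bar b]^n$,
\[
\frac1T\sum_tZ(v^t,b^t)\le\epsilon\quad\Longrightarrow\quad\frac1T\sum_t\Delta(v^t,b^t)\le\eta .
\]
\end{theorem}

\begin{proof}
We claim that along any sequence of profiles with $n\to\infty$ we have $\liminf Z\ge0$, and that $Z\to0$ implies $\Delta\to0$. Given the claim, $\inf Z\ge-o(1)$. There is also $\zeta>0$ such that, for large $n$, $\Delta\ge\eta/2$ implies $Z\ge\zeta$. So the fraction of periods with $\Delta\ge\eta/2$ is at most $(\epsilon+o(1))/\zeta$. Since $\Delta$ is bounded, the theorem follows.

To prove the claim, pass to a subsequence on which the empirical distribution of $(v_i,b_i)$ converges weakly to some $\mu$. Let $W=\int b^r\,d\mu$. The points $(s_i,v_i,b_i)$ are independent, each has vanishing probability of having $s_i>x$, and the sum of their laws converges on every set $\{s>x\}$ with $x>0$. By the Poisson limit theorem \cite[Theorem 16.18]{Kallenberg}, they converge in distribution to a Poisson process with intensity $rs^{-r-1}ds\otimes\mu$. By Skorokhod's theorem we may take the convergence to be almost sure. The welfare and revenue of an auction are at most $K\bar b\max_is_i$, which is uniformly integrable by Assumption \ref{as:rv}. A bid of $\rho v_i$ never yields negative utility, so Fatou's lemma applies to the sum of the deviation utilities.

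Suppose first that $W=0$. Then the largest rank-score tends to zero. Any advertiser with $s_i>x$ who deviates takes the top slot at a vanishing price. The lower limit of the sum of deviation utilities is thus at least $\underline v\int_x^\infty rs^{-r}ds$ for every $x>0$. Hence $Z\to\infty$.

Suppose now that $W>0$. In the limit, the number of rank-scores above $y$ is Poisson with mean $\lambda=Wy^{-r}$. There are almost surely no ties among positive rank-scores, before or after a single deviation, so slots and prices converge. By the Mecke formula \cite[Theorem 4.1]{LP}, the expectation of a sum over the points is obtained by adding one point to the process and integrating it against the intensity.

An added ad that bids $b'$ has rank-score $y=(W/\lambda)^\sigma$, and its intensity in the variable $\lambda$ is $(b')^r\,d\lambda/W$. It takes slot $k$ with probability $e^{-\lambda}\lambda^{k-1}/(k-1)!$, which is the Gamma$(k)$ density. The next rank-score corresponds to $\lambda$ plus an independent standard exponential variable. A Gamma$(k)$ variable has $(-\sigma)$-th moment $g_k$. So the integrated clicks are $W^{-\beta}\mathsf A(b')^{r-1}$ and the integrated cost is $W^{-\beta}\mathsf B(b')^r$. Taking $b'=b$ gives
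\[
\SW\to W^{-\beta}\mathsf A\int vb^{r-1}d\mu,\qquad\Rev\to\mathsf BW^\sigma .
\]
The same computation for truthful bids gives $\OPT\to\mathsf AV^\sigma$, where $V=\int v^rd\mu$. Taking $b'=\rho v$ gives
\[
\liminf Z\ge W^{-\beta}\int\big(f(v,\rho v)-f(v,b)\big)\,d\mu,\qquad f(v,b)=\mathsf Avb^{r-1}-\mathsf Bb^r .
\]
The unique maximizer of $f(v,\cdot)$ is $\rho v$, so $\liminf Z\ge0$. If $Z\to0$, then $\mu$ is concentrated on $b=\rho v$, and $W=\rho^rV$. Thus $\SW\to\mathsf AV^\sigma$, $\Rev\to\beta\mathsf AV^\sigma$ and $\Delta\to0$.
\end{proof}

\paragraph{Remark}
Values may change arbitrarily between periods in this theorem. The limiting revenue is that of VCG, which is $V^\sigma\sum_kk(\alpha_k-\alpha_{k+1})g_{k+1}=\beta\mathsf AV^\sigma$. Shading itself does not vanish: with $r=3/2$ and five slots with $\alpha_k=0.7^{k-1}$, we get $\rho\approx0.73$. It costs no welfare because all advertisers shade by the same factor. This offers one possible explanation for the finding in \cite{NST} that bids cluster around a common fraction of the estimated values.

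\end{document}
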